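# Minimum-area pathwise confidence bands for stochastic differential equations and application to constrained forecast models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we study the band of smallest area that contains the entire path of a scalar Itô stochastic differential equation (SDE) with a prescribed probability. For nonlinear, time-inhomogeneous SDEs, we prove that such a band exists and that its free edges are $C^\infty$. The edges solve a free boundary problem coupling the forward and backward Kolmogorov equations. We then establish two laws that depend neither on the drift nor on the coverage probability. The band opens like $\sigma\sqrt{3t\log(1/t)}$ at the initial time, and it flares outward along the parabola $\sigma\sqrt{T-t}$ at the horizon $T$. For linear SDEs, the optimal band is unique and is characterized by the free boundary problem. This identifies the minimum-area Brownian band sought by Kendall, Marin and Robert (2007). The general result also covers the Jacobi-type models with a time-dependent upper bound used in solar power forecasting.

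## 1 Introduction

A probabilistic forecast is often delivered as a band, and its user wants the whole future trajectory to stay inside. Ben Chaabane, Kebaier, Scavino and Tempone (2023) develop constrained SDE models for this kind of pathwise assessment. Their bands (Section 4.5) are assembled from surrogate quantiles at each time, which does not control the probability of containing the path. Their goal raises a basic question: among all bands with a given pathwise coverage, which is the narrowest?

Kendall, Marin and Robert (2007) posed this question for Brownian motion. They observed that the area-minimizing region was unknown, and constructed proxies from local time arguments and numerical approximations. Frey (2008) and Freyberger and Rai (2018) optimize bands given by finitely many constraints. Liebl and Reimherr (2023) and Aue, Hörmann and Ofner (2026) obtain simultaneous coverage in continuous time, but do not minimize the area. To our knowledge, neither the regularity nor the shape of the minimizer was known for any diffusion.

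Our first contribution is a regularity theory for optimal bands, starting from merely measurable edges and using no convexity of the problem. The optimality condition prescribes the product of the boundary derivatives of a forward and a backward parabolic solution. Its elliptic counterpart, in the tradition of Alt and Caffarelli (1981), is analyzed by Buttazzo, Maiale, Mazzoleni, Tortone and Velichkov (2022). In the inverse first-passage problem (Chen, Chadam and Saunders 2022), the boundary is determined forward in time. Here, each point of an edge depends on both its past and its future.

Our second contribution is the exact shape at both ends. An optimal edge that ends inside the state space does so with a vertical tangent. Hence no band with such an edge that is Lipschitz at the horizon is ever optimal.

The two main new steps are an exchange of excursions (Section 3.3) and an energy identity for the edge (Section 3.5). They draw on the sliding method of Berestycki and Nirenberg (1991), the path switching of Karlin and McGregor (1959), the square-root boundaries of Breiman (1967), and the use of Girsanov's theorem for moving boundaries by Novikov (1979).

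Section 2 states the results. Section 3 proves regularity and the terminal law. Section 4 treats constrained and Gaussian forecast models, and Section 5 concludes. Appendices A–C contain a monotonicity lemma, the higher regularity, and the initial law.

## 2 Minimum-area bands for a stochastic differential equation

Let $\mathcal I\subset\mathbb R$ be an open interval, let $0<T<T'$, and consider
$$dY_t=a(t,Y_t)\,dt+\sigma(t,Y_t)\,dW_t,\qquad t\in[0,T'],\qquad Y_0=y_0\in\mathcal I. \tag{1}$$

**Condition (A).**

- $\sigma$ is smooth and positive on $[0,T']\times\mathcal I$.
- Finitely many *break times*, different from $0$ and $T$, divide $[0,T']\times\mathcal I$ into closed strips, and $a$ is smooth on each.
- $|a|+\sigma\le C(1+|y|)$, and solutions started in $\mathcal I$ at any time never leave $\mathcal I$.

A *band* $B=(l,b)$ is a pair of measurable functions $l\le b$ on $[0,T]$, with values in the closure of $\mathcal I$ in $[-\infty,\infty]$. We identify $B$ with the region between its edges. Given a smooth weight $h_t>0$, its coverage and area are
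$$P(B)=\mathbb P\big(l(t)\le Y_t\le b(t)\ \ \forall t\in[0,T]\big),\qquad |B|=\int_0^T h_t\,\big(b(t)-l(t)\big)\,dt .$$
Fix $\gamma\in(0,1)$. A band is *optimal* if it minimizes $|B|$ subject to $P(B)\ge\gamma$.

Let $K_B$ be the set of continuous $\mathcal I$-valued paths from $y_0$ that stay in $B$. We normalize optimal bands by
$$b(t)=\sup_{\omega\in K_B}\omega_t,\qquad l(t)=\inf_{\omega\in K_B}\omega_t .$$
This changes them only on a null set of times, and makes $b$ and $-l$ lower semicontinuous. A point $(t,y)$ of an edge is *free* if $y\in\mathcal I$ and $t\in(0,T]$ is not a break time.

Let $\rho(t,\cdot)$ be the density of $Y_t$ on the event that $Y$ has stayed in $B$ up to time $t$. Let $q(t,y)$ be the probability of staying in $B$ on $[t,T]$, given $Y_t=y$.

**Theorem 2.1.** *Under Condition (A), an optimal band exists. Every optimal band has coverage exactly $\gamma$ and the following properties.*

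*(i) Its edges are Hölder continuous on $[0,T]$.*

*(ii) Near each free point with $t<T$, the edge is $C^\infty$, and $\rho$ and $q$ are smooth up to it. There is a single constant $\lambda>0$ such that, at all these points,*
$$\tfrac12\,\sigma^2\,\partial_y\rho\;\partial_y q=\lambda h_t. \tag{2}$$

*(iii) As $t\downarrow0$, both $b(t)-y_0$ and $y_0-l(t)$ equal*
$$\sigma(0,y_0)\sqrt{t\,\big(3\log(1/t)+O(\log\log(1/t))\big)} .$$

*(iv) If $b(T)\in\mathcal I$, then $b'$ is bounded below near $T$, and*
$$\lim_{t\uparrow T}\frac{b(T)-b(t)}{\sqrt{T-t}}=\sigma(T,b(T)).$$
*The mirror statement holds for $l$.*

**Theorem 2.2.** *Let $\mathcal I=\mathbb R$, $a=a_0(t)+a_1(t)y$ and $\sigma=\sigma(t)$, with smooth coefficients. Then the optimal band is unique and symmetric about $\mathbb E Y_t$. It is the only band of coverage $\gamma$ whose edges are continuous on $[0,T]$, are smooth on $(0,T)$, satisfy (2) for some $\lambda>0$, and have $b'$ and $-l'$ bounded below near $T$.*

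Remark: For Brownian motion with $h\equiv1$, the optimal band is $|y|\le b(t)$. It is determined by
$$\rho_t=\tfrac12\rho_{yy},\quad q_t=-\tfrac12q_{yy},\quad \rho(0,\cdot)=\delta_0,\quad q(T,\cdot)=1,$$
$$\rho=q=0\quad\text{and}\quad\rho_yq_y=2\lambda\quad\text{on }|y|=b(t),$$
together with $\int\rho(T,y)\,dy=\gamma$ and the slope condition at $T$.

Remark: The model for (iv) is explicit. Put $s=T-t$, and let $\Phi$ be the normal distribution function. The functions $y^2-s$ and $1-\Phi(y/\sqrt s)/\Phi(-1)$ solve the two heat equations and vanish on $y=-\sqrt s$. The product of their derivatives there is constant.

## 3 Regularity and terminal shape of optimal bands

Throughout, $c$ and $C$ denote positive constants that may change. By symmetry, we discuss only the upper edge. We use the Hopf lemma and the standard parabolic $L^p$ and Schauder estimates (Ladyzhenskaya, Solonnikov and Ural'tseva 1968).

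### 3.1 The problem in the Lamperti space

The process $Z_t=\int_{y_0}^{Y_t}dy/\sigma(t,y)$ solves $dZ=\mu\,dt+dW$ with $Z_0=0$. It lives in a relatively open set $D\subset[0,T']\times\mathbb R$ whose sections are intervals. We keep the letters $l,b$ for the transformed edges. The area becomes $\iint_Bw\,dx\,dt$, where $w=h\sigma$.

Put $\Psi(t,x)=\int_0^x\mu(t,\cdot)$ and $V=\Psi_t+\frac12(\mu^2+\mu_x)$. Between break times, the law of $Z$ on $[s,t]$ has density
$$\exp\Big(\Psi(t,\omega_t)-\Psi(s,\omega_s)-\int_s^tV(r,\omega_r)\,dr\Big)$$
with respect to Wiener measure restricted to paths in $D$. In particular, its density on $[0,T]$ is positive and continuous on such paths.

The functions $u=e^{-\Psi}\sigma\rho$ and $v=e^{\Psi}q$ are locally bounded in $D$ for $t>0$. Inside the band and away from break times, they are smooth and positive, and
$$u_t=\tfrac12u_{xx}-Vu,\qquad -v_t=\tfrac12v_{xx}-Vv. \tag{3}$$
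They have Feynman–Kac representations with weight $e^{-\int V}$ and Brownian motion killed outside $B$, run backward for $u$ and forward for $v$. Equation (2) becomes
$$u_xv_x=2\lambda w. \tag{4}$$
After time $T$, we take the band to be all of $D$, so that $v=e^\Psi$ there.

On a compact time interval that excludes the starting time of $W$, the variable $\max(W-b)$ has a density when $b$ is continuous. Thus touching such an edge without crossing it has probability zero.

### 3.2 Existence and continuity

**Lemma 3.1.** *An optimal band $B$ exists. No band has area at most $|B|$ and coverage greater than $\gamma$. For bands $B'\subset B$ with $P(B)-P(B')$ small enough,*
$$|B|-|B'|\le C\,\big(P(B)-P(B')\big). \tag{5}$$
*In the original variable, the edges of $B$ are $\frac15$-Hölder continuous.*

*Proof. Existence.* Take a minimizing sequence $(l_n,b_n)$ in the original variable. By compactness of $\Gamma$-convergence (Dal Maso 1993, Chapter 8), there are a subsequence and a function $b\le\liminf b_n$ such that every $t$ admits $t_n\to t$ with $b_n(t_n)\to b(t)$. Do the same for $-l_n$.

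A path lying in infinitely many $B_n$ lies in $B=(l,b)$, so $P(B)\ge\gamma$. Fatou's lemma shows that $B$ is optimal.

Suppose that an optimal band has coverage above $\gamma$. Fix $t\in(0,T)$ and a level $y\in(l(t),b(t))$ for which $\mathbb P(y\le Y_t\le b(t))$ is small. Lowering $b$ to $y$ on a short interval around $t$ removes positive area and keeps the coverage above $\gamma$. This contradiction proves the second assertion.

*Inequality (5).* Since $P(B)<1$, one edge, say $b$, has a point $(t^*,b(t^*))\in D$ with $t^*>0$. Let $\psi$ be a tent function with peak $\psi(t^*)=1$ and $\psi(0)=0$. Under Wiener measure, write $\omega=\omega^\perp+\xi\psi$, where $\xi$ is Gaussian and independent of $\omega^\perp$.

Given $\omega^\perp$, the values of $\xi$ with $\omega\in K_B$ form an interval. Call its endpoints $\xi_-\le\xi_+$. Then
$$P(B)=\mathbb E\int_{\xi_-}^{\xi_+}F(\omega^\perp,\xi)\,d\xi,$$
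where $F$ is positive and continuous in $\xi$ while the path is in $D$.

For each $\omega\in K_B$, every narrow enough tent keeps $\omega+r\psi$ in $D$ for $0\le r\le b(t^*)-\omega_{t^*}$. Hence, for some tent of rational width, the event
$$G=\{\xi_-<\xi_+,\ \ \omega^\perp+\xi_+\psi\text{ lies in }D\}$$
has positive probability.

Now let $B_n\subset B$ with $\delta_n=P(B)-P(B_n)\to0$. Along a subsequence, $\xi^n_\pm\to\xi_\pm$ almost surely on $G$. Raising the upper edge of $B_n$ by $s_n\to0$, within $D$, eventually adds all $\xi\in(\xi_+^n,\xi_+^n+s_n)$. By Fatou's lemma, it eventually adds coverage at least $cs_n$, with $c$ independent of the sequence. By the linear growth of $\sigma$, it adds area at most $Cs_n$. Taking $s_n=\delta_n/c$ gives a feasible band, and (5) follows.

*Continuity.* In the original variable, put
$$c_n(t)=\inf_s\{b(s)+n|t-s|^{1/4}\},$$
so that $c_n\uparrow b$. Every path of $K_B$ with $\frac14$-Hölder seminorm at most $n$ lies below $c_n$. This seminorm of $Y$ has all moments. Applying (5) to $(l,c_n)$ therefore gives $\int(b-c_n)\le Cn^{-24}$.

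The function $c_{2n}-c_n\ge0$ has seminorm at most $3n$. Its maximum $M$ thus satisfies $M^5n^{-4}\le Cn^{-24}$. Summing dyadically gives $0\le b-c_n\le Cn^{-4}$. Finally, take $n\asymp|t-s|^{-1/20}$. ∎

### 3.3 Exchange of excursions

From now on, $B$ is optimal. A free point $z^*=(t^*,x^*)$ of $b$ is *forward regular* if $t^*<T$ and Brownian motion started there exceeds $b$ immediately, almost surely. It is *backward regular* if Brownian motion run backward from it does so. It is *regular* if either property holds. The next lemma is proved in Appendix A.

**Lemma 3.2.** *At a free point, the upper limits of $\partial_x\log u$ and $\partial_x\log v$ from inside the band are less than $+\infty$. The first is $-\infty$ if the point is backward regular. The second is $-\infty$ if it is forward regular.*

Fix a compact time interval $I\subset(0,T')$ without break times, and a smooth curve over $I$. An *excursion* $e$ is a maximal piece of a path, within $I$, that lies above the curve. Let $e^-$ and $e^+$ be its initial and final space-time points, and let $|e|$ be its duration. Define
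$$\mathbf n[F]=\iint_{\text{above the curve}}\mathbb E_{r,x}\big[F(e)/|e|\big]\,dx\,dr,$$
where $e$ is the excursion through $(r,x)$ of a two-sided Brownian motion through that point.

For any band, with its functions $u$ and $v$, and any $F\ge0$ supported on excursions in $D$,
$$\mathbb E\sum_eF(e)\,\mathbf 1\{Z\text{ is in the band before and after }e\}=\mathbf n\Big[F(e)\,u(e^-)\,\exp\Big(-\!\int_eV\Big)\,v(e^+)\Big]. \tag{6}$$
To see this, write the sum as an integral over $r\in I$ of the term straddling $r$, divided by its duration. Then condition on the position at time $r$, and apply the strong Markov property in both time directions.

**Lemma 3.3.** *Near a regular free point, $b(t)-b(t+\varepsilon)\le C|\varepsilon|$ for all small $\varepsilon$. Both signs of $\varepsilon$ are allowed if $t^*<T$, so that $b$ is locally Lipschitz. If $t^*=T$, the bound holds for $0<\varepsilon\le T-t$.*

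*Proof. Step 1: a family of maps.* Let $C_0>0$ bound $T'|V_x|+|\partial_x\log w|$ on a box around $z^*$. By Lemma 3.2, inside the band in a smaller box lying above $l$,
$$\partial_x\log u\le-M_1,\qquad\partial_x\log v\le-M_2,\qquad M_1+M_2=3C_0+1. \tag{7}$$
In the interior of that box, choose
$$R=\{t\in I,\ x_0\le x\le b(t)\},\qquad x_0<\min_Ib .$$
Here $I=[t_1,t_2]$ surrounds $t^*$, except that $t_2=T$ when $t^*=T$.

Let $\eta$ be a smooth cutoff equal to $1$ near $t^*$. It vanishes near $t_1$, and also near $t_2$ if $t^*<T$. Put $\phi(t)=t+\varepsilon\eta(t)$ and
$$\Theta_\kappa(t,x)=\big(\phi(t),\ \sqrt{\phi'(t)}\,x-\delta t-\kappa\big),\qquad G(t)=\sqrt{\phi'(t)}\,b(t)-\delta t-b(\phi(t)).$$
Choose $|\delta|\le|\varepsilon|$ so that $G$ attains its maximum $\kappa_0$ on $\{t\in I:\phi(t)\le T\}$ at a single time $t_0$. All but countably many $\delta$ qualify. By continuity, $\kappa_0\to0$ with $\varepsilon$.

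It suffices to prove that $\kappa_0\le L|\varepsilon|$ for some $L$. Suppose that $\kappa_0>L|\varepsilon|$, with $L$ large and $\varepsilon\neq0$ small and fixed. Then $\phi(t_0)\ne t_0$. Below, $C_1$ is a sufficiently large constant independent of $\varepsilon$, $\delta$, $\kappa$ and $L$.

*Step 2: a competitor.* For $\kappa<\kappa_0$, let $S_\kappa$ be the set of points of $R$ that $\Theta_\kappa$ sends strictly above $b$. Its area is positive and continuous in $\kappa$. As $\kappa\uparrow\kappa_0$, it shrinks to $z_0=(t_0,b(t_0))$. Moreover,
$$|\Theta_\kappa S_\kappa|\le\theta\,|S_\kappa|,\qquad\theta=e^{C_0\kappa_0+C_1|\varepsilon|}.$$

Put $\mathcal L(\kappa)=P(B)-P(B\setminus S_\kappa)$. Define $\kappa'<\kappa$ by $|S_{\kappa'}|=\theta|S_\kappa|$. Along some sequence $\kappa\uparrow\kappa_0$,
$$\mathcal L(\kappa')\le\theta^2\mathcal L(\kappa). \tag{8}$$
Otherwise, iteration would give sets with $\mathcal L(\kappa)=O(|S_\kappa|^2)$, contradicting (5).

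Define the bands
$$B^-=B\setminus S_{\kappa'},\qquad B^+=B^-\cup\Theta_\kappa R .$$
The point $z_0$ is not in $\Theta_{\kappa_0}R$, since otherwise $\phi^{-1}(t_0)\neq t_0$ would also maximize $G$. Thus $S_{\kappa'}$ and $\Theta_\kappa R$ are eventually disjoint, and
$$|B^+|=|B|-|S_{\kappa'}|+|\Theta_\kappa S_\kappa|\le|B| .$$

*Step 3: its coverage.* Let $\mathcal E$ consist of the excursions above $x_0$ that stay in $R$ and meet $S_\kappa$. By (6),
$$\mathcal L(\kappa)\le\mathbf n\big[u(e^-)\exp(-\textstyle\int_eV)\,v(e^+);\ \mathcal E\big].$$

Let $\mathbf n'$ be the excursion measure of the image curve on $\phi(I)$, and let $u^-,v^-$ belong to $B^-$. Consider a path that has an excursion in $\Theta_\kappa\mathcal E$ and otherwise stays in $B^-$. It lies in $B^+$ but not in $B^-$, and that excursion is unique. Hence
$$P(B^+)-P(B^-)\ge\mathbf n'\big[u^-(e^-)\exp(-\textstyle\int_eV)\,v^-(e^+);\ \Theta_\kappa\mathcal E\big].$$

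We compare the two right-hand sides.

- *The measures.* The map $\Theta_\kappa$ sends Brownian motion, run in either direction, to Brownian motion with a drift whose $C^1$ norm on the box is $O(|\varepsilon|)$. By Itô's formula, the Girsanov density up to the end of an excursion in the box is $e^{O(|\varepsilon|)}$. The Jacobian and the ratio of durations are of the same size.
- *The potential.* The integral $\int_eV$ changes by at most $C_0\kappa+O(|\varepsilon|)$.
- *The endpoints.* The points $e^\pm$ lie on the bottom or the vertical sides of $R$. There (7) shows that $u(e^-)$ and $v(e^+)$ are multiplied by at least $e^{M_1\kappa-O(|\varepsilon|)}$ and $e^{M_2\kappa-O(|\varepsilon|)}$. Near the bottom, this uses the smoothness of $\log u$ and $\log v$. On a side where $\eta=0$, the map is a downward translation. On the side $t_2=T$, we have $v=e^\Psi$.
- *The removed set.* The images of the endpoints lie in a fixed compact subset of the open band. There $u^-/u\to1$ and $v^-/v\to1$ uniformly, by Dini's theorem, because $z_0$ is hit with probability zero.

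Altogether, as $\kappa\uparrow\kappa_0$,
$$P(B^+)-P(B^-)\ge(1-o(1))\,e^{(2C_0+1)\kappa_0-C_1|\varepsilon|}\,\mathcal L(\kappa).$$
If $L>3C_1$, the exponential exceeds $\theta^2$. Then (8) gives $P(B^+)>\gamma$, contradicting Lemma 3.1. ∎

### 3.4 The free boundary condition

Consider a Lipschitz piece of an edge, and flatten it by $\zeta=b(t)-x$. Equations (3) then have bounded coefficients. So $u$ and $v$ belong to $W^{2,1}_p$ up to the edge for every finite $p$. Their derivatives $u_x$ and $v_x$ are Hölder continuous, and negative on the edge by the Hopf lemma.

Lower this piece smoothly to get a band $\tilde B$, with forward function $\tilde u$. Decomposing at the first exit from $\tilde B$ gives
$$P(B)-P(\tilde B)=\tfrac12\int|\tilde u_x|\,v\,dt,$$
integrated along the new edge. The preceding estimates are uniform under small smooth perturbations. The coverage is therefore $C^1$ along such perturbations, with
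$$\frac d{ds}P(l,b+s\psi)\Big|_{s=0}=\frac12\int(u_xv_x)(t,b(t))\,\psi(t)\,dt. \tag{9}$$

**Lemma 3.4.** *Every free point is regular.*

*Proof.* In any interval of free points, $b$ is touched from above by a parabola somewhere. Such a point is regular. By Lemma 3.3, every such interval contains a Lipschitz piece.

Suppose that $z^*$ is not regular. By Blumenthal's law, there is a short interval $I$ around $t^*$ on which two-sided Brownian motion through $z^*$ stays in a small box and below $b$ with positive probability. When $t^*=T$, only the backward half is used. Almost surely, such a path touches $b$ only at $t^*$.

Raise $b$ by $s$ on $|t-t^*|\le\tau$. Restore the area by lowering a fixed Lipschitz piece outside $I$. By (9), the lowering loses coverage at most $C\tau s$.

Now translate the paths just described upward by amounts in $(0,s)$. They leave $B$, and for small $s$ they lie in the new band. By Fatou's lemma, the raising gains at least $(c-o(1))s$ as $s\to0$, where $c>0$ does not depend on $\tau$. For small $\tau$, this contradicts Lemma 3.1. ∎

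Both edges are thus locally Lipschitz at all free points with $t<T$. Apply the Lagrange multiplier rule and (9) to pairs of perturbations, on the same edge or on different edges. This gives (4) with a single $\lambda>0$. Appendix B upgrades Lipschitz continuity to $C^\infty$, which completes the proof of (i) and (ii). Assertion (iii) is proved in Appendix C.

### 3.5 The flare at the horizon

We now prove (iv). Put $x^*=b(T)$. By Lemmas 3.3 and 3.4, $b(t)+Lt$ is nondecreasing near $T$ for some $L$. Replacing $Z_t$ by $Z_t+Lt$ multiplies $u$ and $v$ by $e^{\mp Lx}$ and preserves (4). We may therefore assume that $b$ is nondecreasing near $T$.

By Lemmas 3.2 and 3.4, $u_x\le0$ in a region
$$R=\{T-s_0\le t<T,\ x_0\le x\le b(t)\},\qquad x_0<b(T-s_0).$$
We decrease $s_0$ when needed. Define
$$\beta(r)=x^*-b(T-r),\qquad d(r)=\beta(r)-\sqrt r,$$
$$Q(s)=\int_s^{s_0}d'(r)^2\,dr,\qquad\Lambda(s)=\int_s^{s_0}\frac{d'(r)}{\sqrt r}\,dr .$$

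We will find $\nu>\frac12$ and a sequence $s\downarrow0$ along which
$$\Lambda+Q\le C,\qquad\nu\Lambda+\tfrac12Q+C\sqrt Q\ge-C. \tag{10}$$
These inequalities give $(\nu-\frac12)Q\le C+C\sqrt Q$, so $d'\in L^2(0,s_0)$. The Cauchy–Schwarz inequality then gives $d(s)=o(\sqrt s)$, which is (iv).

**Step 1: boundary fluxes.** Let $f(r)=|u_x|$ and $g(r)=|v_x|$ on the edge at time $T-r$. The future edge lies above a horizontal barrier at its present height. Comparison with that barrier, followed by (4), gives
$$g(r)\ge c/\sqrt r,\qquad f(r)\le C\sqrt r. \tag{11}$$

The same barrier shows that the integral of $e^{\Psi(T,x)}-v(T-s,x)$ over $[x_0,b(T-s)]$ is at most $C\sqrt s$. Since $\frac d{dt}\int_{x_0}^bv\,dx=\frac12g+O(1)$,
$$\int_0^sg(r)\,dr\le C\big(\beta(s)+\sqrt s\big). \tag{12}$$

Differentiating $\int_{x_0}^bu^2\,dx$ and $\int_{x_0}^bv^2\,dx$ shows that $u_x,v_x\in L^2(R)$.

Finally, a path in $R$ remains in the band when delayed by $\varepsilon>0$. The delay changes $V$ by $O(\varepsilon)$, and changes $\log v$ by $O(\varepsilon)$ on the bottom and terminal side of $R$. The Feynman–Kac formula gives $v(t+\varepsilon,x)\ge e^{-C\varepsilon}v(t,x)$. Hence $v_t\ge-C$ in $R$.

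**Step 2: an energy identity.** Put
$$j=u_xv_{xx}-v_xu_{xx},\qquad J(t)=\int_{x_0}^{b(t)}j\,dx .$$
Integration by parts and (3) give $J=4\int u_x(Vv-v_t)\,dx+O(1)$. Since $u_x\le0$ and $v_t\ge-C$, it follows that $J\ge-C$.

Direct differentiation gives
$$j_t=-\partial_x\Big[\tfrac12(u_xv_{xxx}+v_xu_{xxx})-u_{xx}v_{xx}+V_x(uv)_x\Big]+6V_xu_xv_x+2V_{xx}(uv)_x .$$
On the edge, differentiating $u=v=0$ and then $u_x,v_x$ along it yields
$$\frac{u_{xx}}{u_x}=-2b',\qquad\frac{u_{xxx}}{u_x}=2\frac{d}{dt}\log f+4b'^2+2V,$$
$$\frac{v_{xx}}{v_x}=2b',\qquad\frac{v_{xxx}}{v_x}=-2\frac{d}{dt}\log g+4b'^2+2V .$$
With $m=fg=2\lambda w$ and $H=\log(f/g)$, we obtain
$$\frac{dJ}{dt}=-m\Big(\frac{dH}{dt}+4b'^2\Big)+E(t),\qquad E\in L^1(T-s_0,T). \tag{13}$$

Here $m=m|_{t=T}\,(1+O(r^{1/5}))$, $|dm/dt|\le C(1+b')$ and $H=-2\log g+O(1)$. Therefore
$$|H\,dm/dt|\le r^{1/5}b'^2+Cr^{-1/5}g^{1/2}.$$
The last term is integrable, by (12) and the Cauchy–Schwarz inequality.

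Put $k(s)=\beta(s)/\sqrt s$. By (12), some $s'\in(s/2,s)$ satisfies $g(s')\le C(1+k(s))/\sqrt s$. Integrate (13) up to $T-s'$, integrate $m\,dH$ by parts, and use $J\ge-C$. For small $s_0$, the result is
$$\int_s^{s_0}(1-Cr^{1/5})\,\beta'(r)^2\,dr\le\tfrac14\log(1/s)+\tfrac12\log(1+k(s))+C. \tag{14}$$

Let $E_n$ be the integral of $\beta'^2$ over $[2^{-n-1}s_0,2^{-n}s_0]$. Since $k(s)\le C/\sqrt s$, (14) implies $\sum_{n\le N}E_n\le CN$. This has two consequences.

First, $\int_0^{s_0} r^{1/5}\beta'^2\,dr<\infty$, so the factor $1-Cr^{1/5}$ can be dropped from (14). Second,
$$\sum_{n\le N}k(2^{-n}s_0)\le\sum_{n\le N}\sum_{i\ge0}2^{-i/2}E_{n+i}^{1/2}\le CN .$$
Thus $k$ is bounded along some sequence $s\downarrow0$, which we now fix. Since
$$\int_s^{s_0}\beta'^2\,dr=\tfrac14\log(s_0/s)+\Lambda+Q,$$
the first inequality of (10) follows.

**Step 3: comparison with the parabola.** Let $X_r$, $s\le r\le s_0$, be a Brownian motion such that $X_s/\sqrt s$ has law
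$$\pi(dy)\propto(y^2-1)^2e^{-y^2/2}\,\mathbf 1_{y>1}\,dy .$$
Let $\mathbb Q$ be its Doob transform by the martingale $X_r^2-r$, stopped at zero. Under $\mathbb Q$, the drift of $X$ is $r^{-1/2}\chi(X_r/\sqrt r)$, where $\chi(y)=2y/(y^2-1)\in L^2(\pi)$.

In the time $\log r$, the process $X_r/\sqrt r$ has unit diffusion coefficient and drift $\chi(y)-y/2$. It is stationary and reversible with law $\pi$. Integration by parts gives
$$\nu:=\int\chi\,d\pi=\frac12\int y\,\pi(dy)>\frac12 .$$

Since $(-\log\pi)''\ge1$, this process has spectral gap at least $\frac12$, by the Bakry–Émery criterion (Bakry, Gentil and Ledoux 2014, Section 4.8). Hence, under $\mathbb Q$, the integral $\int_s^{s_0}d'\,dX$ has mean $\nu\Lambda$ and variance at most $CQ$.

By the Chebyshev and Doob inequalities, there is a universal $A$ such that, with $\mathbb Q$-probability at least $\frac12$,
$$\frac{X_s}{\sqrt s},\ \frac{X_{s_0}}{\sqrt{s_0}}\in[1+A^{-1},A],\qquad\sup X\le A\sqrt{s_0},\qquad\int d'\,dX\le\nu\Lambda+A\sqrt Q .$$
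For small $s_0$, on this event, the backward path $(T-r,\ x^*-X_r-d(r))$ stays in $R$. It ends in a fixed compact set on which $u\ge c$.

Undoing the Doob transform contributes the factor $(X_s^2-s)/(X_{s_0}^2-s_0)\ge cs$. The Cameron–Martin shift by $d$ contributes $\exp(-\int d'\,dX-Q/2)$. Since $\pi$ has a bounded density, the Feynman–Kac formula gives
$$\int_{b(T-s)-A\sqrt s}^{b(T-s)}u(T-s,x)\,dx\ge c\,s^{3/2}\exp\big(-\nu\Lambda-\tfrac12Q-A\sqrt Q\big). \tag{15}$$

Along our sequence, $\beta(s)\le C\sqrt s$. From each point in this integral, $Z$ therefore ends above $x^*$ without reaching $x_0$ with probability at least $c$. It then leaves the band through the upper edge.

By (11), the total probability of such an exit after $T-s$ is at most $C\int_0^sf\le Cs^{3/2}$. So the left side of (15) is at most $Cs^{3/2}$. This is the second inequality of (10). ∎

## 4 Application: constrained and Gaussian forecast models

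### 4.1 Models with a time-dependent upper bound

In the model of Ben Chaabane et al. (2023, Section 2), the production is $h_tY_t$, where $h_t$ is the clear-sky upper bound and
$$dY_t=\big(\dot r_t-\vartheta_t(Y_t-r_t)\big)dt+\sqrt{2\alpha\theta_0Y_t(1-Y_t)}\,dW_t .$$
Here $r_t$ is the thresholded normalized forecast, and $\vartheta_t$ is a bounded reversion speed. Their Theorem 2.1 shows that $Y$ stays in $(0,1)$ if it starts there and
$$\alpha\theta_0\le\dot r_t+\vartheta_tr_t\le\vartheta_t-\alpha\theta_0 .$$

Suppose that $r$ and $\vartheta$ are piecewise smooth, that $[0,T']$ lies within daylight, and that $0$ and $T$ are not break times. Then Condition (A) holds, and $|B|$ is the energy enclosed by the production band.

Theorem 2.1 therefore gives a band of least energy for every coverage level. Its free edges satisfy
$$\alpha\theta_0\,y(1-y)\,\rho_yq_y=\lambda h_t,$$
and obey (iii) and (iv) with $\sigma^2=2\alpha\theta_0y(1-y)$.

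Remark: Suppose that the forecast starts from a known value $y_0\in(0,1)$. By Chebyshev's inequality, fixed quantiles of any law with the mean and variance of $Y_t$ lie within $O(\sqrt t)$ of $y_0$. By the law of the iterated logarithm, a band made of such quantiles has continuous-time pathwise coverage zero.

### 4.2 Gaussian models: proof of Theorem 2.2

We use the Prékopa–Leindler inequality (Prékopa 1973). If nonnegative functions on $\mathbb R^n$ satisfy $f_1(z_1)f_2(z_2)\le f(\frac{z_1+z_2}2)^2$ for all $z_1,z_2$, then $\int f_1\int f_2\le(\int f)^2$. Applied on finer and finer time grids, it shows that $\log P(B)$ is concave in $(l,b)$.

*Uniqueness.* Suppose that two optimal bands satisfy $b_1(t)>b_2(t)$ for some $t$. Put
$$F=\frac{(Y_t-b_2(t))_+^2}{4\operatorname{Var}Y_t}.$$
Write $Y$ on a grid containing $t$ as an affine function of a standard Gaussian vector. The parallelogram identity and the Prékopa–Leindler inequality give, in the limit of fine grids,
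$$P\Big(\frac{B_1+B_2}2\Big)^2\ge\mathbb E\big[e^F;\,Y\in K_{B_1}\big]\,P(B_2)>\gamma^2 .$$
This contradicts Lemma 3.1. The lower edges are treated in the same way, and symmetry follows from uniqueness.

*Characterization.* The optimal band $B^*$ has the listed properties by Theorem 2.1. Let $B$ be any band with these properties. Put $B^\varepsilon=B+\varepsilon(B^*-B)$, so that $P(B^\varepsilon)\ge\gamma$.

Take smooth cutoffs $0\le\eta_n\uparrow1$ with compact support in $(0,T)$, equal to $1$ on $[1/n,T-1/n]$. Put $B_n=B+\varepsilon\eta_n(B^*-B)$. Concavity, (2) and (9) give
$$\log P(B_n)\le\log\gamma+\frac\lambda\gamma\big(|B_n|-|B|\big).$$

By Blumenthal's law, $Y$ stays in $B$ for an initial time almost surely. Hence almost every path in $B^\varepsilon$ with $l(T)<Y_T<b(T)$ lies in $B_n$ for large $n$.

By the slope condition, each edge of $B^\varepsilon$ lies inside a line of bounded slope through its terminal point, near $T$. So its terminal killed density is at most $C$ times the distance to the edge. The restriction on $Y_T$ therefore costs $O(\varepsilon^2)$, and
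$$\log(\gamma-C\varepsilon^2)\le\log\gamma+\frac{\lambda\varepsilon}\gamma\big(|B^*|-|B|\big).$$
Letting $\varepsilon\to0$ gives $|B|\le|B^*|$. Thus $B=B^*$. ∎

## 5 Conclusions

The narrowest pathwise band of a scalar diffusion solves a forward–backward free boundary problem. Its free edges are smooth, and their shapes at both ends depend, to leading order, only on the local volatility. For linear SDEs, the free boundary problem determines the band exactly, although we do not obtain a closed formula.

Two questions remain for nonlinear models. One is uniqueness. The other is the behavior, beyond Hölder continuity, of an edge where it meets a physical bound.

## Appendix A. Proof of Lemma 3.2

We treat $v$; the proof for $u$ is the same in reversed time. Choose a box $[t_-,t_+]\times[x_0,x_1]\subset D$ around $z^*$ on which $l<x_0<b<x_1$. Take $t_2\in(t^*,t_+)$, or $t_2=t_+=T$ if $t^*=T$.

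*Path switching.* Let $v_1,v_2$ be two Feynman–Kac functions at the same time, and let $x<x'$. The product $v_1(x')v_2(x)$ is an expectation over two independent Brownian paths. Exchange their parts before their first meeting, or the whole paths if they never meet. This produces independent Brownian paths with exchanged starting points, and hands the lower part to $v_1$. If the exchange never decreases the product of the weights, then $v_1/v_2$ is nonincreasing.

*First comparison.* Suppose that $t^*<T$, and let $\bar v$ belong to the band whose edge is raised to $x_1$ on $[t_-,t_+]$. Switching preserves all constraints and weights, so $v/\bar v$ is nonincreasing at time $t_2$. The function $\bar v(t_2,\cdot)$ is smooth and positive on $[x_0,b(t_2)]$.

Thus $e^{-Nx}v(t_2,x)$ is nonincreasing on that interval for some $N$. This is immediate when $t_2=T$. Increase $N$ so that $N\ge|V_x|$ on the box.

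*Second comparison.* Define
$$\hat v(t,x)=\mathbb E_{t,x}\Big[\exp\Big(NW_{t_2}+N\int_t^{t_2}W_r\,dr\Big);\ x_0<W\le b\text{ on }[t,t_2]\Big].$$
Switch paths between $v$ and $\hat v$. Both exchanged parts lie between $x_0$ and $b$, and the choice of $N$ prevents the product of weights from decreasing. So $v/\hat v$ is nonincreasing.

By the Prékopa–Leindler inequality, $\hat v(t,\cdot)$ is log-concave. Consequently,
$$\partial_x\log v(t,x)\le\partial_x\log\hat v(t,x')\qquad\text{for }x_0<x'\le x<b(t).$$
For fixed $x'<x^*$, the right side is continuous at $t^*$. This proves the finite bound.

If $z^*$ is forward regular, then $\hat v(t^*,x')\to0$ as $x'\uparrow x^*$. Concavity forces $\partial_x\log\hat v(t^*,x')\to-\infty$. ∎

## Appendix B. Smoothness of the edges

Work near a free point with $t<T$. Put $U^+(t,\zeta)=u(t,b(t)-\zeta)$ and $U^-(t,\zeta)=v(t,b(t)-\zeta)$. Then
$$\pm U^\pm_t=\tfrac12U^\pm_{\zeta\zeta}\mp b'U^\pm_\zeta-VU^\pm,\qquad U^\pm(t,0)=0 .$$
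Near $\zeta=0$, the functions $\varphi^\pm=\log U^\pm_\zeta$ are weak solutions of
$$\pm\varphi^\pm_t-\tfrac12\varphi^\pm_{\zeta\zeta}=\tfrac12(\varphi^\pm_\zeta)^2\mp b'\varphi^\pm_\zeta-V+V_x\frac{U^\pm}{U_\zeta^\pm}=:S^\pm,\qquad\varphi_\zeta^\pm(t,0)=\pm2b' .$$
This follows by testing the equation for $U^\pm$ against the $\zeta$-derivative of a test function and applying the chain rule.

Let $\eta$ be a time cutoff equal to $1$ near the point. Subtracting the single-layer heat potentials with Neumann data $\pm2\eta b'$ gives
$$\varphi^\pm(t,0)=\mp\sqrt{2/\pi}\int_0^\infty(\eta b')(t\mp\tau)\,\tau^{-1/2}\,d\tau+R^\pm(t).$$
Here $R^\pm$ is the trace of a local solution with source $S^\pm$ and zero Neumann data. Adding the two identities and using (4), we get
$$\sqrt{2/\pi}\;\big(\operatorname{sgn}\tau\,|\tau|^{-1/2}\big)*(\eta b')=R^++R^--\log\big(2\lambda w(t,b(t))\big). \tag{16}$$

The Fourier symbol of this convolution is a nonzero multiple of $\operatorname{sgn}\xi\,|\xi|^{-1/2}$, which is elliptic of order $-\frac12$. So, for noninteger exponents, a right side locally in $C^{\theta+1/2}$ gives $b'\in C^\theta$ locally.

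Initially, $S^\pm\in L^p$ for every finite $p$. Hence $R^\pm\in C^{3/4}$, and (16) gives $b'\in C^{1/4}$.

Now suppose that $b'\in C^\theta$ with $\theta\in\{\frac14,\frac34,\frac54,\dots\}$. The Schauder estimates place $U^\pm$ in the parabolic class $C^{2+2\theta}$, and hence $S^\pm$ in the parabolic class $C^{2\theta}$. They then give $R^\pm\in C^{1+\theta}$. By (16), $b'\in C^{\theta+1/2}$. Induction shows that $b$ and $U^\pm$ are smooth. ∎

## Appendix C. The opening of the band

Put $k(t)=b(t)/\sqrt t$. Every integrable Wiener functional is an $L^1$ limit of functionals of the increments after a positive time. Therefore, for every interval $J$,
$$\mathbb P\big(Z\in K_B,\ Z_t/\sqrt t\in J\big)\to\gamma\,\mathbb P(W_1\in J)\qquad(t\downarrow0).$$
In particular, $k(t)\to\infty$, and $l(t)<0$ for small $t$. Since $v\le C$ and $u\le C/\sqrt t$, each fixed nondegenerate bounded $J$ also satisfies, for small $t$,
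$$\int_{J\sqrt t}u(t,x)\,dx\ge c,\qquad\int_{J\sqrt t}v(t,x)\,dx\ge c\sqrt t. \tag{17}$$

Fix $\delta$ so small that, on $(0,\delta]$, there are no break times, the band lies in a compact subset of $D$, $k\ge1$ and $l<0$. There $V$ is bounded, and (4) gives $u_xv_x\asymp1$ on the edge.

**Upper bound.** Consider the least concave majorant of $b$ on $[0,\delta]$. Its contact points accumulate at $0$, because $b(t)/t\to\infty$. At a small contact time $t$, a supporting line $\ell$ has slope in $[0,b(t)/t]$ and satisfies $0\le\ell(0)\le b(t)$.

Comparison with Brownian motion killed on $\ell$ gives
$$|u_x|\le C\,\ell(0)\,t^{-3/2}e^{-k^2/2},\qquad|v_x|\le C\,(1+b(t)/t).$$
Thus $1\le Ck^2t^{-3/2}e^{-k^2/2}$, and
$$b(t)\le\sqrt{t\,\big(3\log(1/t)+C\log\log(1/t)\big)} .$$
The right side is concave near $0$, and the majorant is linear between contact points. So the bound holds for all small $t$.

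**Lower bound.** Given a small $\tau$, let $t_0$ minimize $k(t)\max(t/\tau,\tau/t)^{1/4}$ over $(0,\delta]$. Write $k_0=k(t_0)$ and $b_0=b(t_0)$. Then
$$k_0\le k(\tau),\qquad|\log(t_0/\tau)|\le4\log k(\tau),$$
so $t_0\to0$ with $\tau$, by the upper bound. Minimality also gives
$$b(t)\ge b_0(t/t_0)^{3/4}\ \text{ on }(0,t_0],\qquad b(t)\ge b_0\ \text{ on }[t_0,\delta].$$

The band contains the rectangle $[t_0,t_0+b_0^2]\times[0,b_0]$. Brownian scaling and (17), with $J=[\frac13,\frac23]$, give
$$|v_x(t_0,b_0)|\ge c/b_0 .$$

For $u$, put $m=b_0/t_0$ and $t_1=m^{-2}=t_0/k_0^2$. The chord from $(t_1,\sqrt{k_0}/m)$ to $(t_0,b_0)$ lies below $b$ and has slope at least $m/2$. By (17), $u(t_1,\cdot)$ has mass at least $c$ on $[1/m,2/m]$. From any point of this interval, the Brownian first-passage density through the chord at time $t_0$ is at least
$$c\,b_0^{-1}\,t_0^{-1/2}\,e^{-k_0^2/2}.$$

Given this passage time, the distance to the chord is a three-dimensional Bessel bridge. It is at most its initial value plus $|\mathbf W|$, where $\mathbf W$ is a three-dimensional Brownian bridge from $0$ to $0$. The path therefore stays positive if $|\mathbf W_r|<1/m+mr/2$ at every elapsed time $r$.

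By Anderson's (1955) inequality, this symmetric convex event is at least as likely for the bridge as for free Brownian motion. By scaling, its probability is at least a constant $c>0$. Hence
$$|u_x(t_0,b_0)|\ge c\,b_0^{-1}t_0^{-1/2}e^{-k_0^2/2}.$$

Multiplying the two bounds gives $k_0^{-2}t_0^{-3/2}e^{-k_0^2/2}\le C$. Therefore
$$k(\tau)^2\ge k_0^2\ge3\log(1/\tau)-C\log\log(1/\tau).$$
Returning to the original variable proves (iii), and completes the proof of Theorem 2.1. ∎
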